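# Identification for Colored Gaussian Broadcast Channels: A Capacity Region for Deterministic Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender addresses a fixed number of receivers through known Gaussian channels with inter-symbol interference (ISI) and colored noise. The encoder is deterministic and peak limited, and each receiver must identify its own message whatever the other messages are. We determine the capacity region for message sets of sizes $n^{nR_j}$, where $n$ is the codeword length. We assume that the eigenvalues of each receiver's signal-to-noise matrix $G_j$ are polynomially bounded, and that all but $o(n)$ of them are at least $n^{-\nu}$ for some $\nu<1/2$. Neither stationarity nor degradedness is needed. The region is given by

$$\sum_{j\in\mathbb S}w_jR_j\le\liminf_{n\to\infty}\frac{\log\det\big(\mathbf I+\sum_{j\in\mathbb S}n^{(1+w_j)/2}G_j\big)}{2n\log n}$$

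for all sets $\mathbb S$ of receivers and all weights $w_j\in[0,1]$, and the strong converse holds. The region can be strictly smaller than pairwise distances between codewords would allow. It can also be strictly larger than what time sharing, or separate coding on sub-bands, achieves.

## I. Introduction

In identification [1], the receiver picks one candidate message and only has to decide whether it was sent. With a deterministic encoder, $n$ uses of a Gaussian channel support $n^{nR}$ messages, and a distance test achieves $R=1/4$ [2]. Colomer, Deppe, Boche and Winter [3] showed that layered linear tests achieve the packing bound $R=1/2$. Huffmann and Boche [4] obtained the same capacity for a broad class of Gaussian noises with memory. In these results, deterministic identification (DI) is limited only by the need to keep codewords apart.

For message transmission, the effect of ISI and colored noise is understood for several receivers as well. Goldsmith and Effros [5] found the broadcast capacity region by splitting the channel into frequency bands, and Weingarten, Steinberg and Shamai [6] treated general channel matrices. For DI, Salariseddigh and Deppe [7] introduced a single-receiver model with $n^\kappa$ taps and noise eigenvalues between $n^{-\mu}$ and $n^{\mu/2}$. For $\kappa+\mu<1/2$ they placed its capacity between $(1-2\kappa-2\mu)/4$ and $1+\kappa+\mu/2$. They left open both a spectral characterization and the multi-user problem.

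Identification over broadcast channels has been characterized for randomized encoders when errors are averaged over the other receiver's message [8], with extensions to compound channels in [9]. DI under maximal error has been studied for degraded discrete broadcast channels [10], where codes have exponential size. We know of no earlier capacity region for a Gaussian broadcast channel on the scale $n^{nR}$.

In this paper we find that region under maximal error, for any fixed number of receivers. We require polynomially bounded gains, and a signal-to-noise ratio of at least $n^{-\nu}$, with $\nu<1/2$, in almost all directions. These conditions include the model of [7]. For two receivers the answer has a simple reading: a receiver with rate $R$ can use its advantage over the other receiver in at most $4Rn$ dimensions. Thus the constant $1/4$, which [3] removed from the single-receiver problem, is a true limit in the broadcast problem.

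The code cancels interference that the receiver cannot decode. Its encoder is a form of vector perturbation [11], and its messages use Behrend's sphere argument [12] and layered tests as in [3]. The cancellation step adapts the idea of the Aaronson–Wigderson protocol for inner products [13] to lattices from class field towers [14]. The covering step uses Gaussian smoothing [15] and random rotations, as in [16]. The converse uses channel enhancement [6], Eldan's stochastic localization in the form of [17], the I-MMSE identity [18], and the entropy of a conditional mean [19].

### A. Notations

Logarithms are natural; the rates do not depend on this choice. We write $[\![M]\!]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. The Euclidean and operator norms are $\|\cdot\|$, the identity matrix is $\mathbf I$, and the all-ones vector is $\mathbf 1$. The positive semidefinite order is $\preceq$. Entropy, differential entropy and mutual information are $H(\cdot)$, $h(\cdot)$ and $I(\cdot\,;\cdot)$. We put $\operatorname{mmse}(X|U)=\mathbb E\operatorname{tr}\operatorname{Cov}(X|U)$. Each newly introduced $Z$ is a standard Gaussian vector independent of everything before it.

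### B. Organization

Section II defines the channel and the codes. Section III states and proves the capacity theorem, with four lemmas proved in the appendices. Section IV evaluates the region, and Section V concludes.

## II. System Model and Coding Preliminaries

### A. Colored Gaussian Broadcast Channel

There are $J$ receivers, with $J$ fixed. The input $x\in\mathbb R^n$ satisfies $\|x\|_\infty\le P_{\max}$, and receiver $j$ observes

$$H_jx+\Sigma_j^{1/2}Z .$$

Here $H_j$ is the convolution matrix of a nonzero impulse response, and $\Sigma_j$ is a positive definite noise covariance. Both may depend on $n$ and are known to all terminals. We use only that $H_j$ has full column rank. Define

$$G_j=H_j^T\Sigma_j^{-1}H_j,\qquad A_j=G_j^{1/2}.$$

Multiplying the output by $A_j^{-1}H_j^T\Sigma_j^{-1}$ gives the sufficient statistic

$$Y_j=A_jx+Z. \tag{1}$$

We work with (1). Our converse allows randomized tests, so this loses nothing.

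### B. Identification Coding

**Definition 1 (Broadcast DI code).** An $(n,M_1,\dots,M_J,e_1,e_2)$ code assigns a codeword $x(\mathbf i)\in[-P_{\max},P_{\max}]^n$ to each tuple $\mathbf i\in\prod_j[\![M_j]\!]$. It has decoding regions $\mathbb D_{j,i}$ such that, for every $j$, every $\mathbf i$ and every $i\ne i_j$,

$$\Pr\big(Y_j\notin\mathbb D_{j,i_j}\mid x(\mathbf i)\big)\le e_1,\qquad \Pr\big(Y_j\in\mathbb D_{j,i}\mid x(\mathbf i)\big)\le e_2 .$$

These are the type I and type II errors.

**Definition 2 (Capacity region).** A tuple $R\in[0,\infty)^J$ is achievable if, for all $e_1,e_2,\delta>0$ and all large $n$, there is a code with $\log M_j\ge(R_j-\delta)n\log n$ for every $j$. The capacity region $\mathbb C_{\rm I}$ is the set of achievable tuples.

## III. Identification Capacity Region of the Colored Gaussian Broadcast Channel

### A. Main Results

We impose two conditions on each receiver, for all large $n$.

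- **C1 (Polynomial gain):** $\|G_j\|\le n^a$ for a constant $a>0$.
- **C2 (Few weak directions):** All but $o(n)$ eigenvalues of $G_j$ are at least $n^{-\nu}$, for a constant $\nu<1/2$.

In [7], the taps are bounded and the frequency response is bounded away from zero. The eigenvalues of $G_j$ then lie between $\Omega(n^{-\mu/2})$ and $O(n^{2\kappa+\mu})$. So C1 and C2 hold for every $\kappa$ and every $\mu<1$.

For a nonempty $\mathbb S\subseteq[\![J]\!]$ and real weights $w=(w_j)_{j\in\mathbb S}$, let

$$\Gamma_n(\mathbb S,w)=\frac{1}{2n\log n}\log\det\Big(\mathbf I+\sum_{j\in\mathbb S}n^{(1+w_j)/2}G_j\Big),\qquad \Gamma=\liminf_{n\to\infty}\Gamma_n .$$

**Theorem 1.** Under C1 and C2,

$$\mathbb C_{\rm I}=\Big\{R\ge0:\ \sum_{j\in\mathbb S}w_jR_j\le\Gamma(\mathbb S,w)\ \text{ for all }\mathbb S\ne\emptyset,\ w\in[0,1]^{\mathbb S}\Big\}. \tag{2}$$

The region is unchanged if $e_1,e_2>0$ are fixed with $e_1+e_2<1$. It is also unchanged if the peak constraint is relaxed to $\|x\|^2\le nP_{\max}^2$.

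The two directions are proved in Subsections III-B and III-C. Both use the following immediate property.

**(P)** If each weight is raised by an amount in $[0,t]$, then $\Gamma_n$ rises by an amount in $[0,t/4]$.

### B. Achievability

We quote two results.

**Fact 1 (Golod–Shafarevich; see [20]).** Some real quadratic field has an infinite 2-class field tower, unramified at all places. Hence there is a constant $D$ such that, for each $d\in\{2,4,8,\dots\}$, there is a totally real number field of degree $d$ and discriminant $D^d$.

The $d$ real embeddings map the ring of integers of this field to a lattice $\mathbb O\subset\mathbb R^d$ of covolume $D^{d/2}$. It is closed under the coordinatewise product $\odot$, and its points have integer coordinate sums. The product of the coordinates of a nonzero point has absolute value at least $1$. In the dual lattice $\mathbb O^*$, which is the inverse different, the corresponding bound is $D^{-d}$. By the AM-GM inequality,

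$$\|z\|\ge\sqrt d\quad(0\ne z\in\mathbb O),\qquad \|z\|\ge\sqrt d/D\quad(0\ne z\in\mathbb O^*). \tag{3}$$

**Fact 2 (Kashin [21]).** For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $n$, some subspace $\mathbb K\subset\mathbb R^n$ of codimension at most $\epsilon n$ satisfies $\|x\|_1\ge c_\epsilon\sqrt n\|x\|$ for all $x\in\mathbb K$.

Comparing support functions shows that the orthogonal projection of the input cube onto $\mathbb K$ contains the ball of radius $c_\epsilon P_{\max}\sqrt n$ in $\mathbb K$.

Take a point of (2), multiply it by a positive factor below one, and call the result $R$. Receivers with $R_j=0$ get one message and are dropped. By C2, $\Gamma_n\ge(1-2\nu)/4-o(1)$ for nonnegative weights. By (P) and compactness, there is then $\gamma>0$ such that, for all large $n$,

$$\sum_{j\in\mathbb S}w_jR_j\le\Gamma_n(\mathbb S,w)-\gamma\qquad\text{for all }\mathbb S\ne\emptyset,\ w\in[0,1]^{\mathbb S}. \tag{4}$$

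Fix a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $J$, $a$ and $R$. Other constants may depend on $\epsilon$, and $n$ is large in terms of $\epsilon$. Put

$$q=\lceil n^\epsilon\rceil,\qquad\theta_j=\min\{1,4R_j\},\qquad\bar R_j=\max\{R_j,\tfrac14\},\qquad L_j=\lceil\bar R_j/\epsilon\rceil .$$

Note that $\theta_j\bar R_j=R_j$. Let $d$ be the largest power of two with $d\max_jL_j\le\epsilon n$.

**Codebook Construction:** Each receiver gets a data signal and a short auxiliary signal, called its *tag*. We first reserve subspaces for them.

Let $\mathbb T_j$ be the span of the top $(J+1)\lceil\epsilon n\rceil$ eigenvectors of $G_j$, and let $\sigma_j^2$ be the smallest of the corresponding eigenvalues. Since $\dim(\mathbb T_j\cap\mathbb K)\ge J\lceil\epsilon n\rceil$, we can choose mutually orthogonal tag spaces $\mathbb X_j\subset\mathbb T_j\cap\mathbb K$ of dimensions $L_jd$. Let the columns of $F_j$ be an orthonormal basis of $\mathbb X_j$. The data space is $\mathbb X_0=\mathbb K\cap\bigcap_j\mathbb T_j^\perp$, of dimension $n_0=(1-O(\epsilon))n$. By construction,

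$$\sigma_j^2F_j^TG_j^{-1}F_j\preceq\mathbf I,\qquad\|A_jx_0\|\le\sigma_j\|x_0\|\quad(x_0\in\mathbb X_0). \tag{5}$$

Put

$$b_j=\lfloor\theta_jn_0/d\rfloor,\quad N_j=b_jd,\quad\Lambda_j=\mathbb O^{b_j}\subset\mathbb R^{N_j},\quad\eta=\frac{q^2}{\sqrt d},\quad\Delta_j=\frac{q^{L_j+3}}{\sqrt d}.$$

The numbers $b_j$ are bounded in $n$, and $N_j=(\theta_j-O(\epsilon))n$. We omit $j$ when only one receiver is involved.

For $y,g\in(\mathbb R^d)^b$, define the vector-valued product

$$[y,g]=\sum_{s=1}^by_s\odot g_s\in\mathbb R^d .$$

It maps $\Lambda\times\Lambda$ into $\mathbb O$, and $\mathbf 1^T[y,g]=\langle y,g\rangle$. Call $g\in\Lambda$ a *digit* if $\|g\|_\infty\le q/(8\sqrt b)$. By Cauchy–Schwarz, digits satisfy

$$\|g\|\le q\sqrt d/8,\qquad\|[y,g]\|\le q\|y\|/8. \tag{6}$$

For a string of digits $(g_0,\dots,g_{L-1})$, let $v_l=\sum_{i\le l}q^ig_i$ and $v=v_{L-1}$. Then

$$\|v_l\|\le q^{l+1}\sqrt d/4. \tag{7}$$

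Group the strings by the integer vector $(\|v_0\|^2,\dots,\|v_{L-1}\|^2)$. The messages of the receiver are the strings in a largest group.

**Lemma 1 (Separation by a digit).** For distinct messages $(g_l)$ and $(g_l')$, some $l$ satisfies $|\langle v'-v,g_l\rangle|\ge d/16$.

The proof is in Appendix A. The next lemma lets the sender prescribe the data signals of all receivers at once, modulo their lattices.

**Lemma 2 (Simultaneous covering).** If $\epsilon$ is small enough, then for all large $n$ there are $n\times N_j$ matrices $B_j$ with the following properties. Each has $\|B_j\|\le1$, and the range of $A_jB_j$ lies in $\mathbb X_0$. For all targets $z_j\in\mathbb R^{N_j}$, there are $x_0\in\mathbb X_0$, $\lambda_j\in\Lambda_j$ and $f_j\in\mathbb R^{N_j}$ such that

$$B_j^TA_jx_0=\Delta_j\lambda_j+z_j+f_j,\qquad\|f_j\|\le1\quad\text{for all }j,\qquad\|x_0\|\le\sqrt n/q. \tag{8}$$

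The proof is in Appendix B.

**Rate Analysis:** Some translate of a cube of side $q/(8\sqrt b)$ contains at least $(q/(8\sqrt{bD}))^N$ points of $\Lambda$. Subtracting one of them from all of them gives that many digits. By (7), the number of groups is polynomial in $n$. Therefore

$$\log M_j\ge L_jN_j\big(\epsilon\log n-O(1)\big)-O(\log n)\ge\big(R_j-O(\epsilon)\big)n\log n .$$

**Encoding:** Let the message for receiver $j$ have digits $g'_{j,l}$ and sum $v'_j$. Apply Lemma 2 with $z_j=\eta v_j'$. Form the tags and the vector

$$p_j=\Big(\frac{\Delta_j}{q}[\lambda_j,g'_{j,l}]\Big)_{0\le l<L_j},\qquad x_*=x_0+\sum_j\sigma_j^{-1}F_jp_j\in\mathbb K .$$

If $\lambda_j\neq0$, then $\|\Delta_j\lambda_j\|\ge q^{L_j+3}\ge2\|z_j+f_j\|$ by (3) and (7). So (5) and (8) give $\|\Delta_j\lambda_j\|\le2\sigma_j\|x_0\|$ in all cases, and (6) gives $\|p_j\|\le\sqrt{L_j}\,\sigma_j\|x_0\|$. Hence $\|x_*\|=O(\sqrt n/q)$. By Fact 2, some point $x$ of the input cube projects onto $x_*$. This $x$ is the codeword.

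**Decoding:** Receiver $j$ computes $y=B_j^TY_j$ and $(y_l)_{l<L_j}=\sigma_jF_j^TA_j^{-1}Y_j$. The spaces $\mathbb X_0,\dots,\mathbb X_J,\mathbb K^\perp$ are mutually orthogonal, so

$$\mathbb Ey=\Delta\lambda+\eta v'+f,\qquad\mathbb Ey_l=\frac\Delta q[\lambda,g_l'] .$$

These vectors are jointly Gaussian. By (5) and $\|B_j\|\le1$, each has covariance at most $\mathbf I$.

The receiver makes no attempt to find $\lambda$. To test the message $(g_l)$, it forms the residuals

$$r_l=q^{-1}[y-\eta v,g_l]-y_l .$$

Their means are

$$\bar r_l=\frac\Delta q[\lambda,g_l-g_l']+\frac1q[\eta(v'-v)+f,g_l]. \tag{9}$$

The covariance $Q_l$ of $r_l$ does not depend on the codeword, and $Q_l\preceq(1+\frac18)^2\mathbf I\preceq2\mathbf I$. The receiver accepts if, for every $l$,

$$\|r_l\|^2-\operatorname{tr}Q_l\le q^{2L+2}\qquad\text{and}\qquad|\mathbf 1^Tr_l|\le\sqrt{qd}. \tag{10}$$

The first statistic has mean $\|\bar r_l\|^2$ and variance at most $8d+8\|\bar r_l\|^2$. The statistic $\mathbf 1^Tr_l$ has variance at most $2d$. Since $L\epsilon\ge1/4$, we also have $q^{4L}\ge n\ge d$.

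**Type I:** If the tested message was sent, then (6) and (9) give $\|\bar r_l\|\le1/8$ and $|\mathbf 1^T\bar r_l|\le\sqrt d/8$. By Chebyshev's inequality, each of the $2L$ conditions in (10) fails with probability $O(1/q)$.

**Type II:** Suppose that a different message was sent. The interference term in (9) is a scaled point of $\mathbb O$, so it is either large or exactly zero.

First suppose that $[\lambda,g_l-g_l']\ne0$ for some $l$. By (3), (6) and (7),

$$\|\bar r_l\|\ge q^{L+2}-\tfrac18\big(\tfrac12q^{L+2}+1\big)\ge\tfrac12q^{L+2}.$$

The first condition in (10) then holds with probability at most $4(8d+8\|\bar r_l\|^2)/\|\bar r_l\|^4=O(1/q)$.

Otherwise the interference term vanishes for every $l$. For the index given by Lemma 1,

$$|\mathbf 1^T\bar r_l|\ge\frac{\eta d}{16q}-\frac{\sqrt d}8=\frac{(q-2)\sqrt d}{16}.$$

The second condition in (10) then holds with probability $O(1/q^2)$.

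These bounds are uniform over all message tuples. Letting $\epsilon\to0$, and then letting the scaling factor of $R$ tend to one, proves achievability.

### C. Upper Bound (Converse Proof)

Consider codes with fixed $e_1+e_2<1$ and $\|x\|^2\le nP_{\max}^2$. Pinsker's inequality bounds the total variation distance between unit Gaussians:

$$d_{\rm TV}\big(\mathcal N(m,\mathbf I),\mathcal N(m',\mathbf I)\big)\le\|m-m'\|/2. \tag{11}$$

So the points $A_jx$ for different $j$-th messages are a constant distance apart. By C1 and a volume count, $\log M_j=O(n\log n)$.

Fix $\mathbb S$ and freeze the messages outside it. After relabeling, $\mathbb S=[\![J]\!]$. By (P), it suffices to treat weights with $0=w_0<w_1<\dots<w_J<1$, where $w_0$ is introduced for convenience. Let $\mathsf M=(\mathsf M_1,\dots,\mathsf M_J)$ be a uniformly random message tuple.

The following lemma replaces the packing argument. When the uncertainty about the codeword is small enough, mixing codewords that share a message imitates points between them. These points use up space too, and the negative term in (12) accounts for that space.

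**Lemma 3 (Local superposition bound).** Let $X\in\mathbb R^n$ be a function of $\mathsf M$. Suppose that randomized tests on $X+Z$ identify $\mathsf M_j$ with errors $e_1,e_2$ for every message tuple. Let $U$ be side information with $\operatorname{mmse}(X|U)\le\sqrt n$. Then there is side information $U'$, containing $(U,\mathsf M_j)$, such that $I(\mathsf M;U'|U,\mathsf M_j)=o(n\log n)$ and

$$H(\mathsf M_j|U)\le\tfrac12\mathbb E\log\det\big(\mathbf I+n\operatorname{Cov}(X|U)\big)-\tfrac12\mathbb E\log\det\big(\mathbf I+n\operatorname{Cov}(X|U')\big)+o(n\log n). \tag{12}$$

The proof is in Appendix C. To apply it, put

$$\Theta=\mathbf I+\sum_jn^{(1+w_j)/2}G_j,\qquad X=\Theta^{1/2}x(\mathsf M).$$

Since $G_j\preceq n^{-(1+w_j)/2}\Theta$, the output $Y_j$ can be simulated from $n^{-(1+w_j)/4}X+Z$ by applying a contraction and adding noise. Thus $\mathsf M_j$ can be identified from this observation.

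For $u\ge0$, define a noisy view of $X$ and the normalized entropies that it leaves:

$$W_u=X+n^{u/4}Z,\qquad\rho_i(u)=\frac{4H(\mathsf M_i|\mathsf M_{<i},W_u)}{n\log n}.$$

**Lemma 4 (Sharing of dimensions).** Fix $j\in[\![J]\!]$. Put $u=w_j$, $u'=w_{j-1}$, $\tau=u-u'$ and $s_i=u+1-w_i$. For every $0\le k\le J$,

$$\sum_{j\le i\le k}\frac{\rho_i(u)}{s_i}+\frac1\tau\sum_{i>k}\big(\rho_i(u)-\rho_i(u')\big)\le1+o(1). \tag{13}$$

The proof is in Appendix D. We combine these inequalities using

$$\omega_i(u)=\min\Big\{w_i,\frac u{u+1-w_i}\Big\},\qquad\Phi(u)=\sum_i\omega_i(u)\rho_i(u).$$

The minimum equals $w_i$ when $u\ge w_i$, and it equals the fraction when $u\le w_i$. It is nondecreasing in $i$.

In the notation of Lemma 4, the difference $\omega_i(u)-\omega_i(u')$ is zero for $i<j$ and equals $\tau(1-\omega_i(u'))/s_i$ for $i\ge j$. Therefore

$$\frac{\Phi(u)-\Phi(u')}\tau=\sum_{i\ge j}\big(1-\omega_i(u')\big)\frac{\rho_i(u)}{s_i}+\frac1\tau\sum_i\omega_i(u')\big(\rho_i(u)-\rho_i(u')\big). \tag{14}$$

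Let $t$ be uniform on $[0,1]$, and let $k=\#\{i:\omega_i(u')\le t\}$. Then $\Pr(k<i)=\omega_i(u')$. So (14) is the expectation of the left side of (13), and is at most $1+o(1)$. Multiply by $\tau$ and sum over $j$. Since $\Phi(0)=0$,

$$\sum_iw_i\rho_i(w_J)=\Phi(w_J)\le w_J+o(1).$$

The messages are independent and the weights are at most one. The chain rule now gives

$$\sum_iw_i\log M_i\le I(X;W_{w_J})+\frac{w_J}4n\log n+o(n\log n). \tag{15}$$

Let $Q$ be the covariance of $x(\mathsf M)$, so that $\operatorname{tr}Q\le nP_{\max}^2$. For $A\succeq0$ we have $\det(\mathbf I+AQ)\le\det(\mathbf I+A)\det(\mathbf I+Q)$. The Gaussian bound on mutual information therefore gives

$$I(X;W_{w_J})\le\tfrac12\log\det(\mathbf I+n^{-w_J/2}\Theta)+O(n)\le\tfrac12\log\det\Theta-\frac{w_J}4n\log n+o(n\log n).$$

The last step uses that all eigenvalues of $\Theta$ are at least $1$ and, by C2, all but $o(n)$ are at least $n^{w_J/2}$. Substituting into (15),

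$$\sum_iw_i\log M_i\le\big(\Gamma_n(\mathbb S,w)+o(1)\big)n\log n .$$

This proves the converse and completes the proof of Theorem 1. ∎

## IV. Interpretation of the Capacity Region

Only weights with maximum one matter in (2). Indeed, if $t=\max_jw_j>0$, then C2 gives $\Gamma(\mathbb S,w/t)\ge1/4$, and (P) gives

$$\Gamma(\mathbb S,w)\ge\Gamma(\mathbb S,w/t)-(1-t)/4\ge t\,\Gamma(\mathbb S,w/t).$$

The constraints with all weights equal to one are the packing bounds for sets of cooperating receivers. By (P), they imply the others when every $R_j\ge1/4$. The new constraints therefore matter only when some rate is below $1/4$.

For the rest of this section, assume C1 and that *all* eigenvalues of each $G_j$ are at least $n^{-\nu}$.

**One receiver:** The capacity is

$$\frac12+\liminf_{n\to\infty}\frac{\log\det(H^T\Sigma^{-1}H)}{2n\log n}. \tag{16}$$

This closes the gap in [7]. The capacity is not a function of $(\kappa,\mu)$ alone. With $H=\mathbf I$, the covariances $n^{\mu/2}\mathbf I$ and $n^{-\mu}\mathbf I$ give $1/2-\mu/4$ and $1/2+\mu/2$.

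**Two receivers:** Write the eigenvalues of $G_2^{-1}G_1$ as $n^{2\delta_1},\dots,n^{2\delta_n}$. The number $\delta_i$ is the advantage of receiver 1 in the $i$-th direction.

**Corollary 1.** Suppose that the limits $C_1,C_2$ in (16) exist, and that the empirical law of the $\delta_i$ converges to the law of a random variable $\delta$. Let

$$\Psi_1(\theta)=\max\{\mathbb E[\delta f(\delta)]:0\le f\le1,\ \mathbb Ef(\delta)\le\theta\},$$

and define $\Psi_2$ in the same way for $-\delta$. Then $\mathbb C_{\rm I}$ consists of the nonnegative pairs with $R_1\le C_1$, $R_2\le C_2$ and

$$R_1+R_2\le\min\{C_2+\Psi_1(4R_1),\ C_1+\Psi_2(4R_2)\}. \tag{17}$$

*Proof.* Take the weights $(1-4t,1)$ with $0\le t\le1/4$. The identity term in $\Gamma_n$ is negligible. Factoring out $\det(nG_2)$ turns the constraint into

$$R_1+R_2\le C_2+4R_1t+\mathbb E(\delta-t)_+ .$$

For $t>1/4$, this inequality follows from $R_2\le C_2$. By the Neyman–Pearson argument, the minimum of $\theta t+\mathbb E(\delta-t)_+$ over $t\ge0$ is $\Psi_1(\theta)$. The other bound is symmetric. ∎

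Here $\Psi_j(\theta)$ is the total advantage of receiver $j$ in its best $\theta n$ directions. The packing bound would have $\Psi_j(1)$ in place of $\Psi_j(4R_j)$.

**Comparison with packing and time sharing:** Take $H_1=H_2=\mathbf I$, $\Sigma_1=\mathbf I$ and $\Sigma_2=n^{2\delta}\mathbf I$, with a constant $0<\delta<1/4$. The region is the quadrilateral with vertices

$$(0,0),\qquad(\tfrac12,0),\qquad(\tfrac14,\tfrac14),\qquad(0,\tfrac12-\delta).$$

The vertex $(\frac14,\frac14)$ lies strictly above the time-sharing line, although neither receiver can decode more than $O(n)$ bits.

The point $(\delta,\frac12-\delta)$ lies outside the region, although pairwise distances allow it. To see this, take a packing of the half-size input cube with distance $n^{\delta+2\epsilon}$ for message 2. Around each of its points, pack a cube of diameter $n^{\delta+2\epsilon}/4$ with distance $n^\epsilon$ for message 1. The rates tend to $(\delta,\frac12-\delta)$ as $\epsilon\to0$. Any two codewords with different $j$-th messages have diverging Mahalanobis distance at receiver $j$.

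**Sub-bands must be coded jointly:** Take $H_1=H_2=\mathbf I$ and $\Sigma_2=n^{0.2}\mathbf I$. Let $\Sigma_1$ equal $n^{-0.4}$ on half of the frequencies and $n^{-0.2}$ on the other half. Both channels are in the class of [7]. The advantage $\delta$ is $0.3$ on the first band and $0.2$ on the second.

Suppose that receiver 2 requires its full rate $C_2=0.4$. By (17), the first band alone then allows $R_1=0.3$, and the second allows only $R_1=0$. Separate coding gives the average, $0.15$. On the whole channel, (17) allows $R_1=0.25$. The decomposition by frequency that solves the transmission problem [5] is therefore strictly suboptimal for identification.

## V. Conclusions

Under C1 and C2, one family of log-determinant inequalities gives the DI capacity region of the Gaussian broadcast channel with ISI and colored noise, for any fixed number of receivers. The converse is not a consequence of pairwise separation, and the code does not decode the interference. Two questions remain open here. One is the region when C2 fails, for instance when a whole band is suppressed. The other is efficient encoding, since Lemma 2 proves only that a suitable input exists.

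## Appendix A: Proof of Lemma 1

Let $k$ be the largest index with $g_k\ne g_k'$. Then $v-v'=v_k-v_k'$. By (3) and (7),

$$\|v-v'\|\ge q^k\sqrt d-2\cdot q^k\sqrt d/4=q^k\sqrt d/2 .$$

The two strings are in the same group, so $\|v_k\|=\|v_k'\|$. Hence

$$\sum_{l\le k}q^l\langle v-v',g_l\rangle=\langle v_k-v_k',v_k\rangle=\tfrac12\|v-v'\|^2\ge q^{2k}d/8 .$$

Since $\sum_{l\le k}q^l\le2q^k$, some inner product on the left is at least $d/16$. ∎

## Appendix B: Proof of Lemma 2

**Random matrices.** Let $\mathbb V_j=A_j^{-1}\mathbb X_0$, which has dimension $n_0\ge N_j$. Independently for each $j$, embed $\mathbb R^{N_j}$ in $\mathbb V_j\oplus\mathbb R^2$ by a uniformly random linear isometry, and then project onto $\mathbb V_j$. Call the resulting map $B_j$. It has the required norm and range.

Deleting two coordinates of a uniform point on a sphere gives a uniform point in a ball. So for $\xi\ne0$, the vector $B_j\xi$ is uniform in the ball of radius $\|\xi\|$ in $\mathbb V_j$. That ball contains a cube of side $2\|\xi\|/\sqrt n$. The density of $B_j\xi$ is therefore at most $(\pi/2)^{n_0/2}e^{n/2}\le e^n$ times the centered Gaussian density on $\mathbb V_j$ with variance $\|\xi\|^2/n$ per coordinate.

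**Reduction to a Fourier sum.** Fix the $B_j$. Draw $x_0\in\mathbb X_0$ and the $f_j$ as independent centered Gaussians, with variances $q^{-4}$ and $q^{-4}/n$ per coordinate. Reduce $(B_j^TA_jx_0-f_j)_j$ modulo $\prod_j\Delta_j\Lambda_j$. The resulting law on the torus has Fourier coefficients

$$c(\xi)=\exp\Big(-2\pi^2q^{-4}\Big(\Big\|\sum_jA_jB_j\xi_j\Big\|^2+\sum_jt_j\Big)\Big),\qquad t_j=\frac{\|\xi_j\|^2}n,$$

for $\xi\in\prod_j\Delta_j^{-1}\Lambda_j^*$.

Suppose that $\sum_{\xi\ne0}c(\xi)\le1/2$. Then this law has density at most $3/2$ relative to the uniform law. By Markov's inequality, with probability above $3/4$ we have $\|x_0\|\le\sqrt n/(2q)$ and all $\|f_j\|\le1/2$. The image of this set thus covers more than half of the torus. Every point of the torus is then a sum of two points of the image, which gives (8).

It remains to show that the mean of $\sum_{\xi\ne0}c(\xi)$ over the $B_j$ tends to zero.

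**One coefficient.** Let $\mathbb S=\{j:\xi_j\ne0\}$. Let $G_j'=A_jP_jA_j$, where $P_j$ is the orthogonal projection onto $\mathbb V_j$. The density comparison and a Gaussian integral give

$$\mathbb Ec(\xi)\le e^{Jn}\det\Big(\mathbf I+q^{-4}\sum_{j\in\mathbb S}t_jG_j'\Big)^{-1/2}\prod_{j\in\mathbb S}e^{-2q^{-4}t_j}. \tag{18}$$

In the determinant, replace $t_j$ by $\bar t_j=\min\{t_j,n\}$, which only increases the bound. Removing the factor $q^{-4}$ there costs at most $q^{2n}$. The matrix $G_j-G_j'$ is positive semidefinite of rank $O(\epsilon)n$, and the eigenvalues of $\mathbf I+\sum\bar t_jG_j$ lie in $[1,n^{a+2}]$. By interlacing, replacing $G_j'$ by $G_j$ costs a further factor $n^{O(\epsilon)n}$.

**Counting.** By (3), a nonzero $\xi_j$ has

$$t_j\ge t_j^0:=\frac d{D^2\Delta_j^2n}=n^{1-2\bar R_j+O(\epsilon)} .$$

Split these points into shells $t\le t_j<2t$, where $t=2^it_j^0$ and $i\ge0$. By a volume count, a shell has at most $(18t/t_j^0)^{N_j/2}$ points.

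Split each exponential in (18) into two equal factors. The first lets us replace $t$ by $\bar t=\min\{t,n\}$ in the count, because $(t/\bar t)^{n/2}e^{-q^{-4}t}\le q^{2n}$. The second sums to $O(\log n)$ over the shells. Consequently,

$$\mathbb E\sum_{\xi\ne0}c(\xi)\le n^{O(\epsilon)n}\max_{\mathbb S\ne\emptyset}\ \max_{t_j\in[t_j^0,n]}\ \frac{\prod_{j\in\mathbb S}(t_j/t_j^0)^{\theta_jn/2}}{\det\big(\mathbf I+\sum_{j\in\mathbb S}t_jG_j\big)^{1/2}} .$$

Write $t_j=n^{(1+w_j)/2}$, so that $1-4\bar R_j-O(\epsilon)\le w_j\le1$. The logarithm of the last fraction, divided by $n\log n$, is

$$\sum_{j\in\mathbb S}\Big(R_j-\frac{\theta_j(1-w_j)}4\Big)-\Gamma_n(\mathbb S,w)+O(\epsilon). \tag{19}$$

If $\theta_j=1$, then by (P) raising $w_j$ to $1$ does not decrease (19). If $\theta_j=4R_j<1$, then $w_j\ge-O(\epsilon)$, so we may take $w_j\ge0$ at a cost of $O(\epsilon)$. After these changes, the $j$-th summand equals $w_jR_j$ in both cases.

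By (4), expression (19) is at most $-\gamma+O(\epsilon)$. For small $\epsilon$, the mean of the Fourier sum therefore tends to zero. ∎

## Appendix C: Proof of Lemma 3

Put $\ell=\lceil(\log n)^{1/3}\rceil$ and $\beta=1/(\ell n)$. For any side information $V$, let

$$S(V)=\operatorname{Cov}(X|V)+\beta\mathbf I,\qquad\phi(V)=\mathbb E\log\det S(V).$$

The quantity $\phi(V)-n\log\beta$ differs from $\mathbb E\log\det(\mathbf I+n\operatorname{Cov}(X|V))$ by at most $n\log\ell$. In place of (12), it thus suffices to prove

$$H(\mathsf M_j|U)\le\tfrac12\phi(U)-\tfrac12\phi(U')+o(n\log n). \tag{20}$$

If $V$ contains $U$, then $\operatorname{mmse}(X|V)\le\sqrt n$. By Jensen's inequality, all such values $\phi(V)$ lie in one interval of length $O(n\log n)$.

**Step 1: Choice of $U'$.** Start with $U_0=(U,\mathsf M_j)$. Given $U_i$, write $m_i=\mathbb E[X|U_i]$ and $S_i=S(U_i)$. Let

$$E_i=X+S_i^{1/2}Z,\qquad U_{i+1}=(U_i,E_i,T_i),$$

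where $T_i$ consists of $t_i$ observations $X+Z$ with independent noises. Choose the integer $0\le t_i<\lceil\ell\sqrt n\rceil$ so that one further observation would lower the mmse by at most $1/\ell$. This is possible because the mmse is nonincreasing in the number of observations and lies in $[0,\sqrt n]$.

Given $U_i$, the vector $E_i$ carries at most $\frac n2\log2$ nats about $\mathsf M$. Each observation in $T_i$ adds at most $\sqrt n/2$ nats. So $\ell$ rounds reveal $O(\ell^2n)=o(n\log n)$ nats in total. By telescoping, some $i<\ell$ satisfies

$$\phi(U_i)-\phi(U_{i+1})\le O(n\log n)/\ell. \tag{21}$$

Fix this $i$ and set $U'=U_i$. This gives the required bound on $I(\mathsf M;U'|U,\mathsf M_j)$.

**Step 2: The posterior mean determines the message.** Let $Y=X+Z$ be a further observation. The I-MMSE identity [18] states that

$$I(X;X+Z)=\frac12\int_0^1\operatorname{mmse}(X|\sqrt sX+Z)\,ds .$$

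The integrand is nonincreasing. Applying the identity conditionally gives $I(X;Y|U_{i+1})\ge\frac12\operatorname{mmse}(X|U_{i+1},Y)$. Hence

$$\mathbb E\,D_{\rm KL}\big(P_{Y|U_{i+1}}\,\big\|\,\mathcal N(m_{i+1},\mathbf I)\big)=\tfrac12\operatorname{mmse}(X|U_{i+1})-I(X;Y|U_{i+1})\le\frac1{2\ell}. \tag{22}$$

Let $\zeta=(1-e_1-e_2)/3$. For $k\in[\![M_j]\!]$, let $\mathbb A_k$ be the set of $m\in\mathbb R^n$ such that, on input $m+Z$,

- test $k$ accepts with probability at least $1-e_1-\zeta$, and
- every other test accepts with probability at most $e_2+\zeta$.

By (11), these sets are at distance at least $2\zeta$ from each other.

The law $P_{Y|U_{i+1}}$ is a mixture of output laws of tuples whose $j$-th message is $\mathsf M_j$. The error bounds hold for every tuple, so they hold for this mixture. By (22) and the inequalities of Pinsker and Markov, $m_{i+1}\in\mathbb A_{\mathsf M_j}$ with probability $1-O(1/\ell)$.

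Now perturb this mean by setting

$$\Xi=m_{i+1}+\beta S_i^{-1}(E_i-m_i).$$

Since $\operatorname{Cov}(E_i|U_i)\preceq2S_i$,

$$\mathbb E\big[(\Xi-m_{i+1})(\Xi-m_{i+1})^T\,\big|\,U_i\big]\preceq2\beta^2S_i^{-1}\preceq2\beta\mathbf I. \tag{23}$$

Thus $\mathbb E\|\Xi-m_{i+1}\|^2\le2/\ell$. The set $\mathbb A_k$ nearest to $\Xi$ therefore has $k=\mathsf M_j$ with probability $1-O(1/\ell)$. Fano's inequality gives $H(\mathsf M_j|\Xi)=o(n\log n)$. Since $U_i$ contains $(U,\mathsf M_j)$, it follows that

$$H(\mathsf M_j|U)\le h(\Xi|U)-h(\Xi|U_i,T_i)+o(n\log n). \tag{24}$$

**Step 3: The two entropies.** The law of total covariance gives $\operatorname{Cov}(m_{i+1}|U)\preceq\operatorname{Cov}(X|U)$. Together with (23), this gives $\operatorname{Cov}(\Xi|U)\preceq4S(U)$, so

$$h(\Xi|U)\le\tfrac n2\log(8\pi e)+\tfrac12\phi(U). \tag{25}$$

Next, fix $(U_i,T_i)$. As $E_i$ varies, the posterior of $X$ is a finitely supported exponential family with natural parameter $\vartheta=S_i^{-1}E_i$. The derivative of its mean with respect to $\vartheta$ is its covariance. So $\partial\Xi/\partial\vartheta=S_{i+1}\succeq\beta\mathbf I$, and the map $E_i\mapsto\Xi$ is smooth and injective, with Jacobian $S_{i+1}S_i^{-1}$. A change of variables gives

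$$h(\Xi|U_i,T_i)=h(E_i|U_i,T_i)+\phi(U_{i+1})-\phi(U_i).$$

Conditioning also on $X$ shows that $h(E_i|U_i,T_i)\ge\frac n2\log(2\pi e)+\frac12\phi(U_i)$. By (21),

$$h(\Xi|U_i,T_i)\ge\tfrac12\phi(U')-o(n\log n). \tag{26}$$

In particular, both entropies in (24) are finite. Substituting (25) and (26) into (24) proves (20). ∎

## Appendix D: Proof of Lemma 4

For side information $U$ containing $W_u$, and for $s\ge0$, let

$$\psi(U,s)=\frac2{n\log n}\mathbb E\log\det\big(\mathbf I+n^{(s-u)/2}\operatorname{Cov}(X|U)\big).$$

Since $\operatorname{mmse}(X|U)\le n^{1+u/2}$, Jensen's inequality gives $0\le\psi(U,s)\le s+o(1)$. Also, $\psi$ is convex in $s$. For fixed $0<s\le s'$, these facts imply

$$\frac{\psi(U,s)}s\le\frac{\psi(U,s')}{s'}+o(1)\le1+o(1). \tag{27}$$

If $k<j$, put $U_k=(W_u,\mathsf M_{\le k})$. If $k\ge j$, start from $U_{j-1}=(W_u,\mathsf M_{<j})$. For $i=j,\dots,k$, obtain $U_i$ from $U_{i-1}$ by applying Lemma 3 to the message $\mathsf M_i$ and the signal $n^{-(1+w_i)/4}X$. The lemma applies because this signal has mmse at most $n^{(1+u-w_i)/2}\le\sqrt n$.

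By induction and the chain rule,

$$I(\mathsf M;U_i|W_u,\mathsf M_{\le i})=o(n\log n). \tag{28}$$

Thus (12) gives

$$\rho_i(u)\le\psi(U_{i-1},s_i)-\psi(U_i,s_i)+o(1)\qquad(j\le i\le k). \tag{29}$$

Take the noise in $W_{u'}$ independent of all these variables. Then, in both cases,

$$\begin{aligned}H(\mathsf M|\mathsf M_{\le k},W_u)-H(\mathsf M|\mathsf M_{\le k},W_{u'})&\le I(\mathsf M;W_{u'}|\mathsf M_{\le k},W_u)\\&\le I(X;W_{u'}|U_k)+o(n\log n),\end{aligned}$$

where the second step uses (28). The Gaussian bound on the last mutual information yields

$$\sum_{i>k}\big(\rho_i(u)-\rho_i(u')\big)\le\psi(U_k,\tau)+o(1). \tag{30}$$

For $k<j$, inequalities (27) and (30) already prove (13).

For $k\ge j$, divide (29) by $s_i$ and (30) by $\tau$, and add. We have $s_j\ge\dots\ge s_k\ge\tau$. By (27), for each $j\le i\le k$ the two terms involving $U_i$ sum to at most $o(1)$. The remaining term is $\psi(U_{j-1},s_j)/s_j\le1+o(1)$. ∎
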